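# A Subexponential Approximation Scheme for Globalized Robust Counterparts of Convex Ridge Polynomials over Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The globalized robust counterpart (GRC) of an inequality can be reformulated by Fenchel duality when the inequality is concave in the uncertain parameter. We treat a class that is convex in this parameter: sums of convex univariate polynomials, of fixed degree, in affine forms. The uncertainty sets are concentric Euclidean balls in $\mathbb R^L$, and the allowed violation is any nondecreasing function of the distance to the inner ball. For all fixed $\varepsilon,\gamma>0$, we give a randomized algorithm that checks the GRC up to a factor $1-\varepsilon$ in the uncertainty level. Up to polynomial factors, it uses $\exp(O(L^{1/2+\gamma}))$ arithmetic operations.

In particular, for even $q$ the $2\to q$ norm of a $p\times L$ matrix has an approximation scheme with exponent $\min\{L,p^{2/q}\}^{1/2+\gamma}$. This is essentially the square root of the exponent given by covering nets. We also consider posynomials with $p$ terms that are known to stay below a constant multiple of their nominal value on a ball larger by a fixed factor. For these, the worst case can be approximated with exponent $(\ln p)^{1+\gamma}$.

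**Keywords:** robust optimization, globalized robust counterpart, convex maximization, hypercontractive norm

## 1 Introduction

The robust counterpart (RC) of an uncertain inequality demands feasibility on an uncertainty set. The globalized robust counterpart (GRC) of Ben-Tal et al. (2006) also limits the violation outside that set. Ben-Tal, Brekelmans, den Hertog and Vial (2015) showed how to handle the GRC for general convex sets and distance measures, provided that the inequality is concave in the uncertain parameter.

Many nonlinear inequalities fail this condition. If the coefficients inside a convex function are uncertain, as in $\ell_q$ regression or geometric programming, then the inequality is convex in the uncertain parameter. Checking its GRC amounts to maximizing a convex function.

Over ellipsoids, the convex quadratic case is tractable (Ben-Tal et al., 2009). The next case, a sum of fourth powers, contains the computation of the $2\to4$ matrix norm. Barak et al. (2012) showed that this norm is NP-hard to compute to inverse-polynomial accuracy. They also showed that, under the Exponential Time Hypothesis, it has no constant-factor approximation in polynomial time. Enumerating a net of the ball takes time exponential in the number $L$ of uncertain parameters.

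We show that the exponent $L$ can essentially be replaced by its square root. All our algorithms are randomized, and $\gamma>0$ is an arbitrary constant.

- For sums of convex polynomials of fixed degree in affine forms, with Euclidean balls as uncertainty sets, the GRC has an approximation scheme with exponent $L^{1/2+\gamma}$ (Theorem 1). This extends to optimization over the decisions and the weights of the distance measures (Theorem 5).
- For fixed even $q$, the $2\to q$ norm of a $p\times L$ matrix has an approximation scheme with exponent $\min\{L,p^{2/q}\}^{1/2+\gamma}$ (Theorem 3). For $q=4$, this lowers the exponent in the number of rows from $p^{1/2}$ to $p^{1/4+\gamma}$.
- Suppose that a posynomial with $p$ terms is known to stay below a constant multiple of its nominal value on an outer ball, larger than the inner ball by a fixed factor. Then its maximum over the inner ball has an approximation scheme with exponent $(\ln p)^{1+\gamma}$ (Theorem 4).

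The idea is as follows. Let $u$ be a worst-case scenario in the unit ball. With probability $e^{-O(m)}$, a centered Gaussian vector of covariance $I/m$ behaves like $u$ plus noise of that covariance. For $m$ slightly above $\sqrt L$, the noise is much longer than $u$, but its covariance matrix has small Frobenius norm. We show that our polynomials are smooth with respect to this weaker measure of size. Newton's method, evaluated on independent samples, can therefore remove the noise. Where it fails, it reveals a flat direction of the objective, and this can happen only a bounded number of times.

Section 2 gives the model and Section 3 proves the main result. Section 4 treats special constraints and compares the results with earlier algorithms. Section 5 treats complete optimization problems, and Section 6 lists open questions. The appendix states the standard results that we use.

### Notation

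We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $B$ for the Euclidean unit ball. Further, $\|A\|_{2\to q}=\max_{u\in B}\|Au\|_q$.

If $T$ is a $k$-linear form, then $T[x_1,\dots,x_{k-1},\cdot]$ is regarded as a vector. The letter $C$ denotes constants that depend only on the parameters declared fixed.

## 2 Globalized robust optimization with convex uncertainty

Consider the constraint $f(\zeta,x)\le0$, with decision $x$ and primitive uncertainty $\zeta\in\mathbb R^L$, where

$$f(\zeta,x)=g\Big(\sum_{i=1}^p h_i\big(a_i(x)^T\zeta+b_i(x)\big),\,x\Big).\tag{1}$$

Each $h_i$ is a convex polynomial on $\mathbb R$ of degree at most $q$, and $g$ is nondecreasing in its first argument. We call the sum in (1) a *convex ridge polynomial*. An example of (1) is $\|A(x)\zeta+b(x)\|_q-c(x)$ with $q$ even.

The uncertainty sets are $Z_1=\rho_1B$ and $Z_2=\rho_2B$, with $0<\rho_1\le\rho_2<\infty$. They correspond to concentric ellipsoids in the space of the data. As in Ben-Tal et al. (2015, Eq. (9)), the GRC is

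$$f(\zeta,x)\le\theta\min_{\zeta'\in Z_1}\alpha(\|\zeta-\zeta'\|)\qquad\forall\zeta\in Z_2,\tag{2}$$

with $\theta\ge0$ and $\alpha$ nondecreasing. The right-hand side has the form $\psi(\|\zeta\|)$, where $\psi$ is nondecreasing and is constant on $[0,\rho_1]$. We call any such $\psi$ an *allowance*. The RC is the case $\rho_1=\rho_2$ and $\psi=0$.

We count arithmetic operations on real numbers. Comparisons, square roots and standard normal samples have unit cost.

## 3 Deriving an approximation scheme

**Theorem 1.** *Fix $q\ge2$ and $\gamma>0$, and let $f$ be as in* (1). *Given $a_i(x)$, $b_i(x)$, $h_i$ and $\varepsilon,\beta\in(0,1/2)$, a randomized algorithm computes $N\le1+2\varepsilon^{-1}\ln(\rho_2/\rho_1)$ scenarios in $Z_2$, using*

$$pN\ln(N/\beta)\exp\big(C\varepsilon^{-C}L^{1/2+\gamma}\big)$$

*operations. With probability at least $1-\beta$, the following holds for every allowance $\psi$. If $f(\zeta,x)\le\psi(\|\zeta\|)$ for these $N$ scenarios, then*

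$$f((1-\varepsilon)\zeta,x)\le\psi(\|\zeta\|)\qquad\forall\zeta\in Z_2.\tag{3}$$

Thus we either find a scenario that violates the GRC, or conclude that the GRC holds for slightly smaller perturbations. The proof occupies the rest of this section.

### 3.1 A weak norm for random vectors

For a square-integrable random vector $X$ in $\mathbb R^d$, put

$$\|X\|_\star=\|\mathrm E XX^T\|_F^{1/2}=\sup\big\{(\mathrm E\,X^TWX)^{1/2}: W\succeq0,\ \|W\|_F\le1\big\}.\tag{4}$$

The second expression shows that this is a norm. It equals the Euclidean norm on constant vectors. For every constant matrix $A$,

$$\|AX\|_\star\le\|A\|\,\|X\|_\star,\qquad(\mathrm E\|X\|^2)^{1/2}\le d^{1/4}\|X\|_\star.\tag{5}$$

For a $k$-linear form $T$, let $\|T\|_\star$ be the least number such that

$$\big(\mathrm E\,T[X_1,\dots,X_k]^2\big)^{1/2}\le\|T\|_\star\prod_{l=1}^k\|X_l\|_\star$$

for all *independent* $X_1,\dots,X_k$, not necessarily centered. Taking $X_k$ centered Gaussian with covariance $W$ and using (4) gives

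$$\|T[X_1,\dots,X_{k-1},\cdot]\|_\star\le\|T\|_\star\prod_{l<k}\|X_l\|_\star.\tag{6}$$

For a polynomial $P(u)=\sum_kT_k[u,\dots,u]$ with symmetric $T_k$, define

$$\|P\|_\star=\sum_{k\ge1}k^22^k\|T_k\|_\star.$$

The weights only serve to absorb constants below.

A linear form $c^Tx$ has $\star$-norm at most $\|c\|$. The forms $x_1^Tx_2$ and $(x_1^Tx_2)(x_3^Tx_4)$ have $\star$-norm at most $1$, because $\operatorname{tr}(W_1W_2)\le\|W_1\|_F\|W_2\|_F$. Symmetrization does not increase the norm. Hence the polynomial $(\|u\|^2-1)^2$ has $\star$-norm bounded by an absolute constant.

**Lemma 1.**

(a) *Let $k\ge2$ and $T=\sum_ic_ia_i^{\otimes k}$. Then $\|T\|_\star\le\mu:=\max_{u\in B}\sum_i|c_i|\,|a_i^Tu|^k$.*

(b) *Fix $q$. A convex ridge polynomial $P$ with $P(0)=0$ satisfies $\|P\|_\star\le C\max_BP$.*

*Proof.* (a) Let $W\succeq0$ have eigenvalues $\lambda_r$ and orthonormal eigenvectors $v_r$, with $\sum_r\lambda_r^2=1$. The definition of $\mu$ and Jensen's inequality give

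$$\sum_{i,j}|c_ic_j|\,|a_i^TWa_j|^k\le\mu\sum_j|c_j|\,\|Wa_j\|^k\le\mu\sum_r\lambda_r^2\sum_j|c_j|\,|v_r^Ta_j|^k\le\mu^2.$$

With $W_l=\mathrm EX_lX_l^T$, Hölder's inequality now yields

$$\mathrm E\,T[X_1,\dots,X_k]^2=\sum_{i,j}c_ic_j\prod_la_i^TW_la_j\le\mu^2\prod_l\|W_l\|_F.$$

(b) Write $h_i(b_i+t)=\sum_kc_{ik}t^k$ and $r_i(t)=\sum_{k\ge2}c_{ik}t^k$. The polynomial $r_i$ is convex and nonnegative, so between $-t$ and $t$ it is at most $r_i(t)+r_i(-t)$. All norms on polynomials of degree at most $q$ are equivalent. Applying this to $s\mapsto r_i(st)$ on $[-1,1]$ gives

$$|c_{ik}|\,|t|^k\le C\big(r_i(t)+r_i(-t)\big)\qquad(k\ge2).$$

Consequently $\sum_i|c_{ik}|\,|a_i^Tu|^k\le C(P(u)+P(-u))$, and (a) bounds the terms of degree at least two. For the linear term, convexity gives $\|\nabla P(0)\|\le\max_BP$. □

### 3.2 Polynomial maps of noisy arguments

Let $n_1,n_2,\dots$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $I/m$. Put

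$$\nu=\|n_1\|_\star=d^{1/4}/\sqrt m.$$

Write a polynomial map $F:\mathbb R^d\to\mathbb R^d$ as $F(v)=\sum_kF_k[v,\dots,v]$ with symmetric $k$-linear $F_k$, and define the norm

$$\mathsf N(F)=\sum_{k\ge0}\|F_k[n_1,\dots,n_k]\|_\star.$$

The identity map has norm $\nu$, a constant map $u$ has norm $\|u\|$, and $\mathsf N(AF)\le\|A\|\mathsf N(F)$.

If $\deg F\le D$, the *polar form* of $F$ is

$$\widehat F(y_1,\dots,y_D)=\sum_k\binom Dk^{-1}\sum_{S\subseteq\{1,\dots,D\},\,|S|=k}F_k[(y_i)_{i\in S}].\tag{7}$$

It is the unique symmetric map that is affine in each argument and equals $F$ on the diagonal (Ramshaw, 1989). By uniqueness, taking polar forms commutes with translating the arguments.

**Lemma 2.**

(a) *For a $(j+1)$-linear form $T$ and polynomial maps $F^1,\dots,F^j$,*

$$\mathsf N\big(T[F^1,\dots,F^j,\cdot]\big)\le\|T\|_\star\prod_i\mathsf N(F^i).$$

(b) *Let $V=\widehat F(n_1,\dots,n_D)$. Then $\mathrm EV=F(0)$ and*

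$$\frac{\|F_1\|_F}{\sqrt{mD}}\le(\mathrm E\|V\|^2)^{1/2}\le d^{1/4}\,\mathsf N(F).$$

*Proof.* (a) By the triangle inequality, we may assume that each $F^i$ is homogeneous. Evaluate the symmetric multilinear form of the product at $n_1,n_2,\dots$. The result is an average of terms in which the $F^i$ receive disjoint sets of these vectors. In each term the arguments of $T$ are independent, so (6) applies.

(b) In (7), terms with $S\ne\emptyset$ have mean zero, and terms with different $S$ are orthogonal in $L^2$. Keeping only those with $|S|=1$ gives the lower bound. The triangle inequality gives $\|V\|_\star\le\mathsf N(F)$, and (5) gives the upper bound. □

### 3.3 Newton's method in the weak norm

The next lemma is the main step. Its procedure does not know the point $u$.

**Lemma 3.** *Fix $q$ and $\gamma$. Let $Q$ be a polynomial of degree at most $q$ on $\mathbb R^d$ with $\|Q\|_\star\le1$. Let $Q_\ell(z)=Q(z)+\ell^Tz$ and $0<\varepsilon\le1/16$, and put $\Lambda=C\varepsilon^{-C}d^{1/2+\gamma}$ for a suitable $C$.*

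*In $e^\Lambda$ operations one can sample two vectors $X,X'$ with the following property. Suppose that $u\in B$, $\nabla Q_\ell(u)=0$ and $M:=-\nabla^2Q(u)\succeq0$. Then, with probability at least $e^{-\Lambda}$, one of the following holds:*

1. $\|X-u\|\le\varepsilon$;
2. *$X\ne X'$, and the unit vector $\xi=(X-X')/\|X-X'\|$ satisfies $\xi^TM\xi\le2\varepsilon^2$.*

*Proof.* **The procedure.** Set

$$J=\lceil\varepsilon^{-2}\ln(16d/\varepsilon^2)\rceil,\qquad K=7J^2,\qquad k=\lceil1/\gamma\rceil,\qquad D=(qJ)^{k+1},$$

and choose $m$ so that

$$\nu=\frac{\varepsilon\,d^{-\gamma/4}}{64K\sqrt D}.$$

Since $m=\sqrt d/\nu^2$, we have $1\le m\le Dm\le C\varepsilon^{-C}d^{1/2+\gamma}$.

Let $H(z)=I+\nabla^2Q(z)$ and

$$\mathcal S(z,y)=z+\sum_{j=0}^{J-1}H(z)^j\nabla Q_\ell(z)+H(z)^J(y-z).$$

This is an approximate Newton step in the curved directions. In the flat directions it resets the iterate to $y$. Define

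$$z_0=y,\qquad z_{t+1}=\mathcal S(z_t,y)\quad(0\le t<k),\qquad\Phi(y)=\mathcal S(z_k,z_k).$$

The map $\Phi$ is a polynomial of degree at most $D$. Draw $2D$ independent centered Gaussian vectors $y_i,y_i'$ with covariance $I/m$, and return

$$X=\widehat\Phi(y_1,\dots,y_D),\qquad X'=\widehat\Phi(y_1',\dots,y_D').$$

Expanding $\Phi$ and evaluating (7) takes $(d+1)^{O(D)}$ operations.

**Step 1: one iteration.** Let $e,w$ be polynomial maps that vanish at $0$, with $\mathsf N(e)\le1/J$. Write $H=H(u)=I-M$ and $G=H^J$. Since $\|Q\|_\star\le1$, we have $0\preceq M\preceq I$, and hence $\|H\|\le1$.

Expand the derivatives of $Q$ around $u$ and apply Lemma 2(a) to each term. For every polynomial map $F$, this gives

$$\mathsf N\big(\nabla Q_\ell(u+e)+Me\big)\le\mathsf N(e)^2,\qquad\mathsf N\big((H(u+e)-H)F\big)\le\mathsf N(e)\mathsf N(F).$$

In particular, $\mathsf N(\nabla Q_\ell(u+e))\le2\mathsf N(e)$. For $j\le J$ we also get

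$$\mathsf N\big((H(u+e)^j-H^j)F\big)\le\big((1+\mathsf N(e))^j-1\big)\mathsf N(F)\le2J\,\mathsf N(e)\mathsf N(F).$$

Because $\sum_{j<J}H^jM=I-G$, we have

$$\mathcal S(u+e,u+w)=u+Gw+r,\tag{8}$$

where

$$\begin{aligned}r={}&\sum_{j<J}\big(H(u+e)^j-H^j\big)\nabla Q_\ell(u+e)+\sum_{j<J}H^j\big(\nabla Q_\ell(u+e)+Me\big)\\&+\big(H(u+e)^J-G\big)(w-e).\end{aligned}$$

The map $r$ has no constant or linear term, and the estimates above give

$$\mathsf N(r)\le K\,\mathsf N(e)\big(\mathsf N(e)+\mathsf N(w)\big).\tag{9}$$

**Step 2: all iterations.** Substitute $y=u+v$ and regard $e_t=z_t-u$ as a polynomial map of $v$. Put

$$a=\mathsf N(v\mapsto Gv)=(\|G^2\|_F/m)^{1/2}\le\nu,\qquad\lambda=4K\nu\le d^{-\gamma/4}/16.$$

We claim that

$$\mathsf N(e_t)\le2a+\lambda^t\nu.$$

This holds for $t=0$. If it holds for $t$, then $\mathsf N(e_t)\le3\nu\le1/J$. By (8) and (9), $\mathsf N(e_{t+1})\le a+\lambda\mathsf N(e_t)$, which proves the claim for $t+1$.

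By (8), the linear part of $e_k$ is $G$. Applying (8) and (9) with $e=w=e_k$ shows that $F(v):=\Phi(u+v)-u$ satisfies $F(0)=0$, $F_1=G^2$, and

$$F=Ge_k+r,\qquad\mathsf N(r)\le16Ka^2+4K\lambda^{2k}\nu^2.\tag{10}$$

**Step 3: samples centered at $u$.** Suppose for now that the $y_i,y_i'$ have mean $u$. Then $X-u$ has the law of $\widehat F(n_1,\dots,n_D)$. Put $\sigma^2=\mathrm E\|X-u\|^2$. Lemma 2(b) gives $\mathrm EX=u$ and $\|G^2\|_F\le\sigma\sqrt{mD}$. Hence

$$d^{1/4}a^2\le\nu\sqrt D\,\sigma.\tag{11}$$

If $\sigma\le\varepsilon/2$, then alternative 1 has probability at least $3/4$ by Markov's inequality.

Now let $\sigma>\varepsilon/2$. Let $\Pi$ be the spectral projector of $M$ for the eigenvalues that are at least $\varepsilon^2$. Then $\|\Pi G\|\le(1-\varepsilon^2)^J\le\varepsilon^2/(16d)$. Apply Lemma 2(b) to $\Pi F$, and use (10), (11) and $\lambda^{2k}\le d^{-1/2}$:

$$\begin{aligned}(\mathrm E\|\Pi(X-u)\|^2)^{1/2}&\le d^{1/4}\|\Pi G\|+4Kd^{1/4}\lambda^{2k}\nu^2+16K\nu\sqrt D\,\sigma\\&\le\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}{16}+\frac{\varepsilon\sigma}4\le\frac{\varepsilon\sigma}2.\end{aligned}$$

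Put $\Delta=X-X'$ and $Y=\varepsilon^2\|\Delta\|^2-\|\Pi\Delta\|^2$. Since $X$ and $X'$ are independent copies, $\mathrm E\|\Delta\|^2=2\sigma^2$ and $\mathrm EY\ge\frac32\varepsilon^2\sigma^2$. Lemma A.1 gives

$$\mathrm E\max\{Y,0\}^2\le\varepsilon^4\,\mathrm E\|\Delta\|^4\le4\cdot9^D\varepsilon^4\sigma^4.$$

By the Cauchy–Schwarz inequality, $\Pr(Y>0)\ge9^{-D}/2$. On this event $\Delta\neq0$ and $\xi^TM\xi\le\varepsilon^2+\|\Pi\xi\|^2\le2\varepsilon^2$, which is alternative 2.

**Step 4: samples centered at $0$.** Let $\mathcal E$ be the event that alternative 1 or 2 holds. Let $\Pr_u$ and $\Pr_0$ be the joint laws of the $2D$ samples with mean $u$ and mean $0$. Under $\Pr_0$, the likelihood ratio has second moment $\exp(2Dm\|u\|^2)$. The Cauchy–Schwarz inequality therefore gives

$$\Pr\nolimits_0(\mathcal E)\ge\Pr\nolimits_u(\mathcal E)^2e^{-2Dm}\ge\tfrac14\,81^{-D}e^{-2Dm}\ge e^{-8Dm}.\qquad\square$$

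### 3.4 From flat directions to a global maximizer

**Theorem 2.** *Fix $q$ and $\gamma>0$. Let $P$ be a polynomial of degree at most $q$ on $\mathbb R^L$, not necessarily convex, with $\|P\|_\star\le1$. For $\eta\in(0,1/4]$, a randomized algorithm returns a point $\zeta\in B$ in $\exp(C\eta^{-C}L^{1/2+\gamma})$ operations. With probability at least $1/2$, it satisfies $P(\zeta)\ge\max_BP-2\eta$.*

*Proof.* **Removing the boundary.** We may assume $q\ge4$. Add a variable on which $P$ does not depend. The dimension becomes $d=L+1$, and $P^*=\max_BP$ is attained on the unit sphere. Put

$$\widetilde Q(v)=P(v)-\eta^{-1}(\|v\|^2-1)^2,\qquad v\in2B.$$

Then $\max_{2B}\widetilde Q\ge P^*$. Let $\bar v$ be a unit vector nearest to $v$, and let $t=\|v-\bar v\|$. Since $P$ is $1$-Lipschitz on $2B$,

$$\widetilde Q(v)\le P(\bar v)+t-t^2/\eta.$$

Hence every $v$ within $\eta$ of the maximum of $\widetilde Q$ satisfies $t\le2\eta$, so $\|v\|\le3/2$. It also satisfies $P(\bar v)\ge P^*-2\eta$.

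Set $Q(u)=c\eta\,\widetilde Q(2u)$, with $c=c(q)\le1$ so small that $\|Q\|_\star\le1$. Put $\varepsilon=c\eta^2/3$. It suffices to find $X\in B$ with

$$Q(X)\ge\max_BQ-3\varepsilon.\tag{12}$$

Every point of $B$ that satisfies (12) has norm at most $3/4$.

**One trial.** Start with $\ell=0$ and perform $R=\lceil\varepsilon^{-3}\rceil$ rounds. In each round, apply Lemma 3 and record $X$ if $X\in B$. If $X\ne X'$, replace $\ell$ by $\ell\pm4\varepsilon^3\xi$, with a uniformly random sign.

To analyze a trial, define

$$\Theta(\ell)=\max_BQ_\ell-\|\ell\|^2/\varepsilon.$$

We have $\Theta(\ell)\le\Theta(0)+\|\ell\|-\|\ell\|^2/\varepsilon$. Thus $\Theta$ never exceeds $\Theta(0)+\varepsilon/4$, and $\Theta(\ell)\ge\Theta(0)$ implies $\|\ell\|\le\varepsilon$.

Suppose that a round starts with $\Theta(\ell)\ge\Theta(0)$, and let $u$ maximize $Q_\ell$ on $B$. Then $Q(u)\ge\max_BQ-2\varepsilon$, so $\|u\|\le3/4$. As an interior maximizer, $u$ meets the hypotheses of Lemma 3.

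Under alternative 1, the point $X$ lies in $B$ and satisfies (12), because $Q$ is $1$-Lipschitz there.

Under alternative 2, the points $u\pm\varepsilon\xi$ lie in $B$. Expand $Q_\ell$ around $u$ and average over the two signs. The odd terms cancel, and the terms of order four and higher sum to at most $\varepsilon^4$ in absolute value. Therefore

$$\frac12\sum_\pm Q_\ell(u\pm\varepsilon\xi)\ge Q_\ell(u)-\frac{\varepsilon^2}2\xi^TM\xi-\varepsilon^4\ge Q_\ell(u)-2\varepsilon^4.$$

Evaluating $Q_{\ell\pm4\varepsilon^3\xi}$ at $u\pm\varepsilon\xi$, with matching signs, gives

$$\frac12\sum_\pm\Theta(\ell\pm4\varepsilon^3\xi)\ge\Theta(\ell)-2\varepsilon^4+4\varepsilon^4-16\varepsilon^5\ge\Theta(\ell)+\varepsilon^4.$$

So, conditionally on the past and with probability at least $e^{-\Lambda}/2$, the round either records a point satisfying (12) or raises $\Theta$ by at least $\varepsilon^4$. The latter cannot happen in all $R$ rounds, since $R\varepsilon^4>\varepsilon/4$. A trial thus succeeds with probability at least $(e^{-\Lambda}/2)^R$.

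Perform $\lceil(2e^\Lambda)^R\rceil$ independent trials and take the recorded point $X$ with the largest value of $Q$. Normalize it, delete the added coordinate, and return the result. If there is no such point, or if it is zero, return $0$. □

**Corollary 1.** *Fix $q$, $\gamma>0$ and $C_0$. Let $P$ be a convex polynomial of degree at most $q$ with $P(0)=0$ and $\|P\|_\star\le C_0P^*$, where $P^*=\max_BP$. For $\varepsilon\in(0,1/2)$, one can find $\zeta\in B$ with $P(\zeta)\ge(1-\varepsilon)P^*$, with probability at least $1/2$, in $\exp(C\varepsilon^{-C}L^{1/2+\gamma})$ operations.*

*Proof.* Let $\bar P$ be the largest value of $P$ at the $2L$ vertices of $\{\|\zeta\|_1\le\sqrt L\}$. This set contains $B$, so $P^*\le\bar P\le C_0L^{q/2}P^*$. If $\bar P=0$, return $0$.

Otherwise, one of $O(\ln(2L))$ numbers $s=2^{-j}\bar P$ lies in $[P^*,2P^*]$. For each of them, run the algorithm of Theorem 2 on $P/(C_0s)$ with $\eta=\varepsilon/(4C_0)$, where we may assume $C_0\ge1$. Keep the best output. □

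*Proof of Theorem 1.* Consider the radii $r_j=\rho_1(1-\varepsilon/2)^{-j}$, $j\ge0$, that are at most $\rho_2$. Let $P(\zeta)$ be the sum in (1) minus its value at $\zeta=0$.

By Lemma 1(b), Corollary 1 applies to $u\mapsto P(r_ju)$. Repeat it $O(\ln(N/\beta))$ times for each radius and keep the best output. With probability at least $1-\beta$, we obtain points $\zeta^j\in r_jB$ with

$$P(\zeta^j)\ge(1-\varepsilon/2)\max_{r_jB}P\ge\max_{(1-\varepsilon/2)r_jB}P\qquad\text{for all }j.$$

The second inequality holds because $P$ is convex and $P(0)=0$.

Given $\zeta\in Z_2$, take the largest $j$ with $r_j\le\max\{\|\zeta\|,\rho_1\}$. Then $(1-\varepsilon)\|\zeta\|\le(1-\varepsilon/2)r_j$, and so

$$f((1-\varepsilon)\zeta,x)\le f(\zeta^j,x)\le\psi(r_j)\le\psi(\|\zeta\|).\qquad\square$$

Two features of the proof deserve mention.

- The scenarios do not depend on the distance measure or its weight. One list serves to compare all distance measures at a given decision.
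- The ridge structure enters only through Lemma 1. Theorem 2 applies to any family of polynomials of fixed degree and bounded $\star$-norm.

## 4 Results for special constraints

### 4.1 Norm constraints

**Theorem 3.** *Fix an even $q\ge4$ and $\gamma>0$. Given $A\in\mathbb R^{p\times L}$ and $\varepsilon\in(0,1/2)$, a randomized algorithm finds $\zeta\in B$ with $\|A\zeta\|_q\ge(1-\varepsilon)\|A\|_{2\to q}$, with probability at least $1/2$. It uses*

$$\operatorname{poly}(p,L)\,\exp\big(C\varepsilon^{-C}\min\{L,p^{2/q}\}^{1/2+\gamma}\big)$$

*operations.*

*Proof.* The bound in terms of $L$ is Corollary 1 applied to $\|A\zeta\|_q^q$.

For the other bound, let $\sigma=\|A\|_{2\to q}>0$, let $q'$ be the conjugate exponent, and put $\mathcal T=\{A^Ty:\|y\|_{q'}\le1\}$. Then $\max_{t\in\mathcal T}\|t\|=\sigma$. Each row of $A$ has norm at most $\sigma$. For a standard Gaussian vector $n$, it follows that

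$$\mathrm E\sup_{t\in\mathcal T}|n^Tt|=\mathrm E\|An\|_q\le\sqrt q\,p^{1/q}\sigma.$$

Apply Lemma A.2 with $k=\lceil Cp^{2/q}\varepsilon^{-2}\rceil$. With probability at least $0.9$, the matrix $\Gamma$ satisfies $\big|\|\Gamma t\|-\|t\|\big|\le\varepsilon\sigma/3$ on $\mathcal T$. In that case $\|A\Gamma^T\|_{2\to q}\ge(1-\varepsilon/3)\sigma$.

The first bound, used in dimension $k$, yields $v\in B$ with $\|A\Gamma^Tv\|_q\ge(1-2\varepsilon/3)\sigma$. Choose $y$ with $\|y\|_{q'}=1$ and $y^TA\Gamma^Tv=\|A\Gamma^Tv\|_q$, and put $t=A^Ty$. Then

$$\|t\|\ge v^T\Gamma t-\varepsilon\sigma/3\ge(1-\varepsilon)\sigma.$$

The vector $\zeta=t/\|t\|$ satisfies $\|A\zeta\|_q\ge y^TA\zeta=\|t\|$. Two independent runs give the stated probability. □

**Example 1.** Let $A_1,\dots,A_L$ be positive semidefinite $n\times n$ matrices. The inequality $\sum_j\zeta_jA_j\preceq I$ holds on $\rho B$ exactly when $\rho^2\max_{v\in B}P(v)\le1$, where

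$$P(v)=\sum_j(v^TA_jv)^2=\tfrac13\sum_j\mathrm E\big(\omega^TA_j^{1/2}v\big)^4$$

and $\omega$ is standard Gaussian. The proof of Lemma 1(a) also holds with integrals in place of sums, so Corollary 1 applies. The largest feasible radius can therefore be found to any fixed relative accuracy in $L\exp(Cn^{1/2+\gamma})$ operations. □

### 4.2 Constraints that are controlled on an outer set

A bound on an outer set can make the worst case over the inner set much cheaper to compute.

**Theorem 4.** *Fix $\kappa\ge1$, $\rho>1$ and $\varepsilon,\gamma>0$. Fix also a continuous function $h$ with $|h(t)|\le e^{|t|}$. Let $p\ge2$, let $w_1,\dots,w_p>0$ sum to one, and assume that*

$$\sum_iw_ie^{a_i^T\zeta}\le\kappa\qquad\forall\zeta\in\rho B.\tag{13}$$

*A randomized algorithm maximizes $\sum_iw_ih(a_i^T\zeta)$ over $B$ to additive error $\varepsilon$, with probability at least $1/2$, in $\operatorname{poly}(p,L)\exp(C(\ln p)^{1+\gamma})$ operations.*

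*Proof.* By (13), $\sum_iw_ie^{\rho|a_i^Tu|}\le2\kappa$ on $B$. Hence

$$\sum_iw_i|a_i^Tu|^k\le2\kappa\,k!\qquad(u\in B,\ k\ge1).\tag{14}$$

Lemma A.3 gives a fixed polynomial $\tilde h$ with $|h(t)-\tilde h(t)|\le\varepsilon e^{\rho|t|}/(16\kappa)$. The polynomial $P(u)=\sum_iw_i\tilde h(a_i^Tu)$ is then within $\varepsilon/8$ of the objective on $B$. By (14) and Lemma 1(a), its restriction to any subspace has $\star$-norm at most $C$.

Next we reduce the dimension. Condition (13) gives $\|a_i\|\le\ln(\kappa/w_i)$. Put $\Sigma=\sum_iw_ia_ia_i^T$. Terms with $w_i\ge p^{-2}$ contribute at most $\ln^2(\kappa p^2)$ to its trace. Each other term contributes at most $C\sqrt{w_i}\le C/p$. Thus $\operatorname{tr}\Sigma\le C\ln^2p$.

For a constant $\tau>0$, successively choose orthonormal vectors $v$ with $v^T\Sigma v>\tau$ for as long as this is possible. Each step needs one symmetric matrix factorization. The chosen vectors span a subspace $E$ of dimension at most $C\tau^{-1}\ln^2p$, and $v^T\Sigma v\le\tau\|v\|^2$ on $E^\perp$.

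Let $u'$ be the projection of $u\in B$ onto $E$. The mean value theorem, the Cauchy–Schwarz inequality and (14) give

$$|P(u)-P(u')|\le\sqrt\tau\,\max_{v\in B}\Big(\sum_iw_i\tilde h'(a_i^Tv)^2\Big)^{1/2}\le C\sqrt\tau.$$

Choose $\tau$ so that this is at most $\varepsilon/4$. Finally, maximize $P$ over $B\cap E$ to accuracy $\varepsilon/4$ by Theorem 2, with $\gamma/2$ in place of $\gamma$. □

**Example 2.** With $h=\exp$, the objective is a posynomial constraint with uncertain exponents, divided by its nominal value. This is the setting of robust geometric programming (Hsiung et al., 2008; Saab et al., 2018). The maximum is at least one, so the error is also relative. With $h(t)=\max\{t-b,0\}$ for a fixed $b\ge0$, the objective is the weighted sum of violations of the inequalities $a_i^T\zeta\le b$.

In both cases, enumerating a net of $B\cap E$ would have exponent $(\ln p)^2$. Condition (13) is an assumption on the input, and the algorithm does not verify it. □

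### 4.3 Relation to earlier algorithms

Barak et al. (2012) solve a gap version of the $2\to q$ norm problem with exponent $p^{2/q}$. Brandão and Harrow (2015) develop algorithms based on covering nets.

Three recent preprints are quoted here from memory. Jeronimo et al. (2026a) obtain a $(1+\varepsilon)$-approximation of the $2\to4$ norm by sums of squares, in time comparable to that of Barak et al. Hopkins and Tiegel (2026) obtain the factor $L^{1/8}$ in polynomial time. Jeronimo et al. (2026b) give an algorithm for the best separable state problem whose exponent is the square root of the dimension, up to logarithms. It removes the perfect completeness assumption from the earlier algorithm of Barak et al. (2017).

The two results on separable states are the closest precedents for our exponent. Their error is additive in the spectral norm of a matrix on the tensor product space, so they do not directly give Theorem 3. For a standard Gaussian vector $a$, for instance, the form $\mathrm E(a^Tu)^4$ has maximum $3$ on $B$, while the matrix $\mathrm E(a\otimes a)(a\otimes a)^T$ has norm $L+2$. Lemma 1 avoids this loss.

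Several ingredients of our proof have predecessors. Repeating a random start until it is slightly correlated with an optimizer is standard in polynomial optimization (e.g., Khot and Naor, 2008). The orthogonal decomposition of (7) goes back to Hoeffding (1948). Subag (2021) moves along nearly flat directions to optimize spin glasses. To our knowledge, the analysis of Newton's method in the norm (4) is new.

## 5 Optimizing over decisions and weights

Consider minimizing a convex function over the points $z=(x,\theta)$ of a full-dimensional box $\mathcal X\subset\mathbb R^n$, subject to finitely many GRCs of the form (1)–(2). The weights are nonnegative on $\mathcal X$. This includes minimizing the sum of the weights, as proposed by Ben-Tal et al. (2015).

Let $V_j(\zeta,z)$ be the left-hand side minus the right-hand side of the $j$th GRC. Assume that the objective and all $V_j(\zeta,\cdot)$, for $\zeta\in Z_2$, are convex and vary by at most $\Omega$ on $\mathcal X$. Assume also that their values and subgradients can be computed in polynomial time.

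**Theorem 5.** *Under these assumptions, suppose that the problem has an optimal solution, and let $0<\delta<\Omega$. Then $O(n^2\ln(2n\Omega/\delta))$ applications of Theorem 1 per constraint, with polynomial overhead, yield a point $(x,\theta)\in\mathcal X$ such that:*

- *its objective value is at most the optimum plus $\delta$;*
- *it satisfies every GRC up to an additive error $\delta$ when $f_j(\zeta,x)$ is replaced by $f_j((1-\varepsilon)\zeta,x)$.*

*The failure probability is at most $\beta$ times the total number of applications.*

*Proof.* Run the ellipsoid method. At a center outside $\mathcal X$, cut with a violated bound. At a center in $\mathcal X$, compute the scenario lists of Theorem 1. If some listed scenario has $V_j>\delta$, cut with its subgradient. Otherwise record the center and cut with a subgradient of the objective. Return the best recorded center.

Suppose that no application of Theorem 1 fails. Adding $\delta$ to an allowance gives an allowance, so every recorded center has the second property.

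Let $z^*$ be optimal and put $\mathcal X'=z^*+(\delta/\Omega)(\mathcal X-z^*)$. On $\mathcal X'$ all $V_j$ are at most $\delta$, and the objective is at most the optimum plus $\delta$. Only objective cuts can therefore remove points of $\mathcal X'$. After the stated number of steps, the ellipsoid has smaller volume than $\mathcal X'$, so some objective cut has removed such a point. The center recorded at that step has the first property. If an objective subgradient vanishes earlier, that center already has it. □

## 6 Concluding remarks

For convex ridge polynomials of fixed degree and Euclidean uncertainty sets, the GRC can be approximated to any fixed accuracy in the uncertainty level with exponent $L^{1/2+\gamma}$. The constants in our analysis are large, and the algorithms are not proposed for numerical use.

Three questions remain open. First, we have no lower bound showing that the exponent $1/2$ is optimal. Second, we do not know whether Theorem 3 extends to values $q>2$ that are not even integers. Third, our constants depend on the degree, which is why Theorem 4 needs assumption (13). We do not know whether a comparable running time is possible for all robust geometric programs with ellipsoidal uncertainty.

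## A Gaussian inequalities and weighted approximation

**Lemma A.1** (Gaussian hypercontractivity; Janson, 1997, Chapter 5). *If the coordinates of $\Delta$ are polynomials of degree at most $D$ in jointly Gaussian variables, then $\mathrm E\|\Delta\|^4\le9^D(\mathrm E\|\Delta\|^2)^2$.*

The vector form follows from the scalar form because $(\mathrm E\|\Delta\|^4)^{1/2}\le\sum_i(\mathrm E\Delta_i^4)^{1/2}$.

**Lemma A.2** (Matrix deviation inequality; Vershynin, 2018, Theorem 9.1.1). *Let $\Gamma\in\mathbb R^{k\times L}$ have independent centered normal entries of variance $1/k$, and let $n$ be a standard Gaussian vector. There is an absolute constant $C$ such that, for every bounded $\mathcal T\subset\mathbb R^L$,*

$$\mathrm E\sup_{t\in\mathcal T}\big|\|\Gamma t\|-\|t\|\big|\le\frac C{\sqrt k}\,\mathrm E\sup_{t\in\mathcal T}|n^Tt|.$$

**Lemma A.3** (Bernstein's weighted approximation; Lubinsky, 2007, Section 1). *Let $\rho>0$, and let $h$ be continuous with $h(t)e^{-\rho|t|}\to0$ as $|t|\to\infty$. For every $\delta>0$ there is a polynomial $\tilde h$ with $|h(t)-\tilde h(t)|\le\delta e^{\rho|t|}$ for all real $t$.*
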